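# Variable-Length Source Encryption under Bounded Mutual Information Leakage: Third-Order Coding Theorem, Cost of Universal Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study error-free variable-length encryption of a discrete memoryless source $X$ with an independent memoryless key $K$. The mutual information between plaintext and ciphertext is bounded by a fixed $\delta>0$. Oohama and Santoso showed that the optimal rate is $H(X)$ when $H(X)<H(K)$. Under the same assumption, and for positive varentropy $V(X)$, we prove that the minimum average length is
$$nH(X)+\sqrt{nV(X)}\,g(\delta)-\log n+O(1),$$
where $g$ is explicit and strictly decreasing. We next consider ciphers designed without either distribution, with leakage at most $\delta$ in the limit. One such sequence of ciphers attains a second-order coefficient $g_{\rm u}(\delta)>g(\delta)$ whenever $H(X)<H(K)$, and no sequence does better outside a Lebesgue-null set of sources. Finally we settle the case $H(X)=H(K)$, where bounded leakage is possible if and only if both distributions are uniform on their supports.

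## I. Introduction

Data are often compressed before they are encrypted. The length of the ciphertext then depends on the plaintext, and an adversary can observe it [1]. The natural model for this problem is the Shannon cipher system [2], whose source coding aspects were developed by Yamamoto [3] among others. Shkel and Poor [4] compared the limits of lossless compression under several secrecy measures. Zamani, Oechtering and Skoglund [5] bounded the length of private variable-length codes with nonzero leakage.

The closest work is that of Oohama and Santoso [6], who treated variable-length encryption with a nonuniform memoryless key and leakage at most $\delta$. Its fixed-length counterpart is [7]. They proved that, for every $\delta>0$, the optimal rate is $H(X)$ if $H(X)<H(K)$ and is infinite if $H(X)>H(K)$. For each prescribed $R$ they also gave a universal cipher of rate $R$ that is secure when $H(X)<R<H(K)$. Their finite-length bounds locate the optimal length within a window of order $\sqrt{n\log n}$.

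In this paper we strengthen their coding theorem in three ways.

1. For fixed $\delta$, $H(X)<H(K)$ and $V(X)>0$, we determine the optimal length up to a bounded number of bits. The second-order term depends on $\delta$, so the strong converse of [6] does not extend to that order.
2. We remove the prescribed rate from universal coding and find the second-order cost of universality, exactly for almost every source. As $\delta\to0$, the coefficient grows like $\sqrt{\log(1/\delta)}$ for a known source and like $\delta^{-1/2}$ for an unknown one.
3. We resolve the case $H(X)=H(K)$, where the bounds of [6] are $H(X)$ and $+\infty$.

Several ideas come from earlier work. Without secrecy, the optimal length for $V(X)>0$ is $nH(X)-\frac12\log n+O(1)$, by Szpankowski and Verdú [8]. Reed and Reiter [9] treated random padding as a rate-distortion problem and solved it numerically. One-sided distortion appears in [10], one-sided privacy noise in [11], and privacy noise of least Fisher information in [12]. Our proofs use the extractor of Elias [13], quantile coupling [14], and the dual form of the rate-distortion function [15]. The universal converse is modeled on the almost-everywhere convolution theorem of statistics [16, Ch. 8].

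## II. Variable-Length Source Encryption

### A. Preliminaries

*Source and Key:* Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$. The plaintext $\boldsymbol X\sim p_X^n$ and the key $\boldsymbol K\sim p_K^n$ are independent and take values in $\mathcal X^n$. Information is measured in bits, and $\log$ has base 2. For a distribution $P$, let $V(P)$ be the variance of $-\log P(\cdot)$ under $P$. It vanishes exactly when $P$ is uniform on its support. We write $V(X)=V(p_X)$ and $V(K)=V(p_K)$.

*Types:* Let $\hat P$ be the type of $\boldsymbol X$, and let $T_P$ be the class of type $P$. There are at most $(n+1)^{|\mathcal X|}$ types, and $(n+1)^{-|\mathcal X|}\le|T_P|2^{-nH(P)}\le1$. Set
$$S=-\log p_X^n(\boldsymbol X),\qquad S_K=-\log p_K^n(\boldsymbol K),\qquad \hat S=nH(\hat P).$$
We have $S-\hat S=nD(\hat P\|p_X)$. Bounding the divergence by $\chi^2\log e$ gives
$$S\ge\hat S,\qquad \mathrm E[S-\hat S]\le|\mathcal X|\log e.\tag{1}$$

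*Gaussian Variables:* $Z$ denotes a standard normal variable, with density $\varphi$ and distribution function $G$. Put $\bar G=1-G$. If $Y$ has distribution function $F$, its *Gaussian version* is
$$G^{-1}\big(F(Y-)+U[F(Y)-F(Y-)]\big),$$
where $U$ is uniform on $(0,1)$ and independent of everything else. This variable is exactly standard normal.

*Other Notation:* We write $h$ for differential entropy, $h_2$ for binary entropy, $\Rightarrow$ for convergence in law, and $[a]^+=\max\{a,0\}$. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. Estimates are for sufficiently large $n$.

Divergence and mutual information are lower semicontinuous under convergence in law [17]. Applied to the divergence from a Laplace distribution, this shows that
$$\limsup_n h(Y_n)\le h(Y)\quad\text{if }Y_n\Rightarrow Y\text{ and }\mathrm E|Y_n|\to\mathrm E|Y|<\infty.\tag{2}$$

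### B. Basic System Description

*Ciphers:* As in [6], a cipher is a pair $(\Phi^{(n)},\Psi^{(n)})$. The encryption function $\Phi^{(n)}$ maps $\mathcal X^n\times\mathcal X^n$ to nonempty binary strings, and $\Psi^{(n)}(\boldsymbol k,\Phi^{(n)}(\boldsymbol k,\boldsymbol x))=\boldsymbol x$ for all $\boldsymbol k,\boldsymbol x$. The encoder has no randomness other than the key. Set
$$C=\Phi^{(n)}(\boldsymbol K,\boldsymbol X),\qquad L=|C|,\qquad \overline L_n=\mathrm E[L],\qquad \Delta_n=I(C;\boldsymbol X).$$

*Key Stream:* Following Elias [13], split each type class $T_Q$ of keys into blocks whose sizes are distinct powers of two. A key in a block of size $2^N$ has an $N$-bit index within that block. The *key stream* is this index followed by zeros.

Given $N$, the index is uniform for every $p_K$. Given the key type $Q$, the probability that $N<\log|T_Q|-t$ is at most $2^{1-t}$. The type estimates and (1) therefore give
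$$N\le S_K,\qquad \mathrm E[S_K-N]=O(\log n),\qquad \Pr\{N<nr\}\le e^{-n/c}\ \text{ for fixed }r<H(K).\tag{3}$$

### C. Codeword Lengths of Ciphers

The following counting bound is a form of [7, Lemma 1].

**Lemma 1.** For every cipher and every $l\ge1$,
$$\mathrm E[2^{S-l}\mathbf 1\{L=l\}]\le1,\qquad \mathrm E[\hat S-L]^+\le\log(1+n\log|\mathcal X|).$$

*Proof:* Each key assigns length $l$ to at most $2^l$ plaintexts. Hence $\sum_{\boldsymbol x}\Pr\{L=l|\boldsymbol x\}\le2^l$, which gives the first bound. Since $\hat S\le\min\{S,n\log|\mathcal X|\}$, it follows that $\mathrm E\,2^{[\hat S-L]^+}\le1+n\log|\mathcal X|$. Jensen's inequality gives the second bound. ∎

In the other direction, a slightly stronger counting condition suffices to build a cipher. Set $l_0=\lceil n\log|\mathcal X|\rceil$ and $b=\lceil4\log n\rceil$. A *length channel* is a channel $w(l|P)$ from types to $\{1,\dots,l_0\}$ such that
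$$\sum_P(|T_P|+2^b)\,w(l|P)\le2^l\quad\text{for all }l<l_0.\tag{4}$$
Let $\tilde L$ be its output when the input is $\hat P$.

**Proposition 1.** For every sequence of length channels there is a sequence of ciphers, depending only on those channels, with the following property. If $(p_X,p_K)$ satisfies $\Pr\{\tilde L>nr\}=O(n^{-3})$ for some $r<H(K)$, then
$$\overline L_n\le\mathrm E[\tilde L]+O(n^{-2}),\qquad \Delta_n\le I(\boldsymbol X;\tilde L)+O(n^{-2}).$$

We prove Proposition 1 in Appendix A.

### D. Problem Set Up

**Definition 1.** For $\delta>0$, let $L_n^*(\delta|p_X,p_K)$ be the infimum of $\overline L_n$ over ciphers with $\Delta_n\le\delta$. It is $+\infty$ if there is no such cipher.

The optimal rate of [6] is $R_{\rm v,inf}(\delta|p_X,p_K)=\limsup_n L_n^*(\delta|p_X,p_K)/n$.

## III. Main Results

For $\tau\in\mathbb R$, define
$$d(\tau)=-\ln G(\tau)-\tfrac12\big[(1+\tau^2)\bar G(\tau)-\tau\varphi(\tau)\big],$$
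$$\rho(\tau)=\varphi(\tau)+\tau G(\tau)+\frac{G(\tau)\bar G(\tau)}{\varphi(\tau)}.$$
For $\delta>0$, set
$$g(\delta)=\rho(\tau),\quad\text{where }d(\tau)=\delta\ln2.$$

**Property 1.** The function $g$ is well defined, smooth and strictly decreasing on $(0,\infty)$. It satisfies
$$g(\delta)=\min\{\mathrm E[Y]:\ Y\ge Z,\ I(Z;Y)\le\delta\},$$
and $g(\delta)\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$.

**Theorem 1 (Direct Coding Theorem).** Fix $\delta>0$. If $H(X)<H(K)$ and $V(X)>0$, there are ciphers that satisfy, for all large $n$, both $\Delta_n\le\delta$ and
$$\overline L_n\le nH(X)+\sqrt{nV(X)}\,g(\delta)-\log n+c.$$

**Theorem 2 (Converse Coding Theorem).** Fix $\delta>0$ and assume $V(X)>0$. For all large $n$, every $p_K$, and every cipher with $\Delta_n\le\delta$,
$$\overline L_n\ge nH(X)+\sqrt{nV(X)}\,g(\delta)-\log n-c.$$

These theorems are proved in Sections IV-B and IV-C. Together they give our main result.

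**Theorem 3.** If $H(X)<H(K)$ and $V(X)>0$, then for every fixed $\delta>0$,
$$\boxed{L_n^*(\delta|p_X,p_K)=nH(X)+\sqrt{nV(X)}\,g(\delta)-\log n+O(1).}$$

The logarithmic term is twice that of coding without secrecy [8]. In our construction the key spreads each plaintext over about $\sqrt n$ lengths. Under any one key, only a fraction of order $n^{-1/2}$ of the candidates for a length actually use it, which saves another $\frac12\log n$ bits.

We next turn to universal coding. Define
$$g_{\rm u}(\delta)=\inf\{\mathrm E[W]:\ W\ge0,\ W\text{ independent of }Z,\ I(Z;Z+W)\le\delta\}.$$
Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Set
$$\alpha_1=\sqrt{2\pi/e}=1.520\ldots,\qquad \alpha_2=\sqrt{16a^3/27}=2.752\ldots$$

**Property 2.**

a) The infimum is attained, $g_{\rm u}$ is right-continuous, and $g_{\rm u}(\delta)>g(\delta)$ for all $\delta>0$.

b) We have $\alpha_1\le g_{\rm u}(\delta)\sqrt{4^\delta-1}\le\alpha_2$. The middle quantity tends to $\alpha_2$ as $\delta\to0$.

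Both properties are proved in Appendix C.

**Theorem 4 (Universal Direct Coding Theorem).**

a) For each $\delta>0$ there is a sequence of ciphers, depending only on $\delta$ and $\mathcal X$, such that for all $(p_X,p_K)$ with $H(X)<H(K)$,
$$\limsup_n\Delta_n\le\delta,\qquad \overline L_n\le nH(X)+\sqrt{nV(X)}\,g_{\rm u}(\delta)+o(\sqrt n).$$

b) There is a sequence of ciphers, depending only on $\mathcal X$, such that $\Delta_n\to0$ and $\overline L_n\le nH(X)+O(n^{5/8})$ for all such pairs.

**Theorem 5 (Universal Converse Coding Theorem).** Fix any sequence of ciphers and any $p_K$. For Lebesgue-almost every $p_X$ and every $\delta>0$, the condition $\limsup_n\Delta_n\le\delta$ implies
$$\limsup_n\frac{\overline L_n-nH(X)}{\sqrt n}\ge\sqrt{V(X)}\,g_{\rm u}(\delta).$$

The proofs are in Sections IV-D and IV-E. An exceptional set is unavoidable in Theorem 5, because Theorem 1 does better at a chosen source.

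The ciphers of Theorem 4 reach the entropy of the actual source without a prescribed rate. We do not claim for them the exponential decay of leakage that [6] obtains at a prescribed rate above the entropy.

Our last theorem concerns equal entropies and is proved in Section IV-F.

**Theorem 6.** Assume $H(X)=H(K)$. The infimum of $\Delta_n$ over all ciphers is
$$\sqrt{\frac{n[V(X)+V(K)]}{2\pi}}+O(\log n).$$
For every $\delta>0$, the rate $R_{\rm v,inf}(\delta|p_X,p_K)$ equals $H(X)$ if $V(X)=V(K)=0$, and equals $+\infty$ otherwise.

Together with [6], this determines the optimal rate for every pair $(p_X,p_K)$.

## IV. Proofs of the Theorems

### A. Two Lemmas

*The Gaussian Problem:* Fix $\tau$ and put $\lambda=\varphi(\tau)/G(\tau)$. We have $\lambda+\tau>0$, because $\varphi(\tau)+\tau G(\tau)=\int_{-\infty}^\tau G$. Define
$$u(z)=\begin{cases}e^{\lambda\tau}/G(\tau),&z\le\tau,\\ \lambda e^{\lambda z}/\varphi(z),&z\ge\tau,\end{cases}\qquad q(y)=\Big(1+\frac y\lambda\Big)\varphi(y)\mathbf 1\{y\ge\tau\},$$
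and $\Gamma(y)=\int_{-\infty}^yu\varphi$. The function $u$ is continuous.

**Lemma 2.**

a) $\Gamma(y)=e^{\lambda y}$ for $y\ge\tau$, and $\Gamma(y)<e^{\lambda y}$ for $y<\tau$.

b) $\mathrm E\ln u(Z)=d(\tau)+\lambda\rho(\tau)$.

c) The function $\varphi(z)u(z)e^{-\lambda y}q(y)\mathbf 1\{z\le y\}$ is the density of a pair $(Z,Y)$ with marginals $\varphi$ and $q$. For this pair, $\mathrm E[Y]=\rho(\tau)$ and $I(Z;Y)=d(\tau)\log e$.

*Proof:* For $y\ge\tau$, part a) is direct integration. For $y<\tau$, it is the tangent inequality at $\tau$ for the strictly concave function $\ln G$.

In the next calculation $G,\bar G,\varphi$ are evaluated at $\tau$. For $z\ge\tau$ we have $\ln u(z)=\lambda z+(z^2-\tau^2)/2-\ln G$. Hence
$$\mathrm E\ln u(Z)=\lambda(\tau G+\varphi)-\ln G+\tfrac12[\tau\varphi+(1-\tau^2)\bar G].$$
Since $\lambda\rho(\tau)=\lambda(\tau G+\varphi)+\bar G$, part b) follows.

For $y>\tau$, the function $q(y)e^{-\lambda y}$ is the derivative of $-1/u(y)$. Thus $\int_z^\infty q(y)e^{-\lambda y}dy=1/u(z)$ for all $z$, and the first marginal is $\varphi$. By a), the second is $q$. Integration gives $\mathrm E[Y]=\varphi+(\tau\varphi+\bar G)/\lambda=\rho(\tau)$. Finally, $(\ln2)I(Z;Y)=\mathrm E[\ln u(Z)-\lambda Y]=d(\tau)$. ∎

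*Normal Approximation:* Let $Z_n$ be a standardized sum of $n$ i.i.d. bounded nonconstant variables. Let $G_n$ be its distribution function, and put $\epsilon_n=G_n-G$.

**Lemma 3.**

a) $|\epsilon_n(z)|\le c(1+z^2)\varphi(z)/\sqrt n$ for $|z|\le\log n$.

b) $\Pr\{|Z_n|\ge z\}\le2e^{-z^2/c}$ for $z\ge0$.

c) $|\epsilon_n(z)|\le ce^{-z^2/c}/\sqrt n$ for all $z$.

*Proof:* By Cramér's theorem [18, Ch. VIII], the ratios $(1-G_n(z))/\bar G(z)$ and $G_n(-z)/G(-z)$ are $1+O((1+z^3)/\sqrt n)$, uniformly for $0\le z\le n^{1/6}$. With $\bar G(z)\le c\varphi(z)/(1+z)$, this gives a). Part b) is Hoeffding's inequality. Part c) follows from a) when $|z|\le\log n$, and from b) and the Gaussian tail bound otherwise. ∎

In Sections IV-B and IV-C we write $H=H(X)$, $\sigma=\sqrt{nV(X)}$ and $Z_n=(S-nH)/\sigma$.

### B. Proof of Theorem 1

*Choice of Parameters:* Choose $\tau$ with $d(\tau)=(\delta-1/n)\ln2$. It stays in a compact set, so the constants below are uniform in $n$. Also $\rho(\tau)=g(\delta)+O(1/n)$. Fix $r\in(H,H(K))$.

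Let $Z$ be the Gaussian version of $Z_n$. We claim that there is a constant $B$ such that, for $|z|\le\frac12\log n$,
$$Z\le z\quad\text{implies}\quad S\le nH+\sigma z+B(1+z^2).\tag{5}$$
Put $\eta=B(1+z^2)/\sigma$. For large $n$ we have $\eta\le1/\log n$, so $\varphi$ varies by at most a factor $e$ on $[z,z+\eta]$. Thus $G(z+\eta)-G(z)\ge\eta\varphi(z)/e$. Lemma 3 a) gives $|\epsilon_n(z+\eta)|\le c(1+z^2)\varphi(z)/\sqrt n$, with $c$ independent of $B$. For large $B$ it follows that $G_n(z+\eta)\ge G(z)$. Since $G_n(Z_n-)<G(Z)$, the event $Z\le z$ forces $Z_n\le z+\eta$. This proves (5).

*Construction of the Length Channel:* Generate $Y$ from $Z$ by the conditional law in Lemma 2 c). For a constant $A>3B$, define
$$\ell(y)=nH+\sigma y-\log n+A(1+y^2).$$
Let $\tilde L=\lceil\ell(Y)\rceil$ if $Y\le\frac12\log n$, and let $\tilde L=l_0$ otherwise. Types of probability zero are also sent to $l_0$. Because $S$ is a function of $\hat P$, this defines a channel $w(l|P)$.

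All outputs other than $l_0$ lie in $[nH/2,nr]$. Moreover, $\Pr\{\tilde L=l_0\}=O(n^{-3})$ by the Gaussian tail of $q$.

*Verification of (4):* Let $\tau\le y\le\frac12\log n$. Given $Y=y$, the variable $Z$ has density $\varphi(z)u(z)e^{-\lambda y}\le c$ on $z\le y$. Apply (5) at $z=Z$ when $Z\ge y-1$, and at $z=y-1$ otherwise. In both cases $1+z^2\le3(1+y^2)$. Therefore
$$\mathrm E[2^S|Y=y]\le2^{nH+\sigma y+3B(1+y^2)}\Big(2^{-\sigma}+c\int_{y-1}^y2^{\sigma(z-y)}dz\Big)\le\frac{cn}{\sigma}\,2^{\ell(y)-(A-3B)}.$$
On $[\tau,\infty)$ we have $\ell'\ge\sigma/2$. Hence the values of $y$ that produce a given $l<l_0$ form an interval of length at most $2/\sigma$. Since $q$ is bounded,
$$\sum_P|T_P|w(l|P)=\mathrm E[2^S\mathbf 1\{\tilde L=l\}]\le\frac{cn}{\sigma^2}2^{l-(A-3B)}.$$
Here $c$ does not depend on $A$, and $\sigma^2=nV(X)$. We may thus choose $A$ so that the right side is at most $2^{l-1}$. Every length in use also satisfies $2^b(n+1)^{|\mathcal X|}\le2^{l-1}$, because $H>0$. This proves (4).

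*Evaluation of the Length and the Leakage:* By Lemma 2 c) and data processing,
$$\mathrm E[\tilde L]\le nH+\sigma\rho(\tau)-\log n+c,\qquad I(\boldsymbol X;\tilde L)\le I(Z;Y)=\delta-1/n.$$
Proposition 1 completes the proof. ∎

### C. Proof of Theorem 2

Choose $\tau$ with $d(\tau)=\delta\ln2$. We need a version of Lemma 2 for $Z_n$, which is proved in Appendix B.

**Lemma 4.** There are positive functions $u_n$ such that
$$\mathrm E[u_n(Z_n)\mathbf 1\{Z_n\le y\}]\le(1+c/\sqrt n)e^{\lambda y}\quad\text{for all }y\in\mathbb R,\tag{6}$$
$$\mathrm E\ln u_n(Z_n)\ge d(\tau)+\lambda\rho(\tau)-c/\sqrt n.\tag{7}$$

*Proof of Theorem 2:* Take a cipher with $\Delta_n\le\delta$. For each $l$ with $p_L(l)>0$, put
$$t_l=l+\log\frac{\sqrt n}{p_L(l)},\qquad y_l=\frac{t_l-nH}{\sigma},\qquad f_l(\boldsymbol X)=u_n(Z_n)\,e^{-\lambda y_l}\exp(-2^{S-t_l}).$$
Lemma 1 gives
$$\mathrm E[2^{S-t_L}]=n^{-1/2}\sum_lp_L(l)\,\mathrm E[2^{S-l}\mathbf 1\{L=l\}]\le n^{-1/2}.\tag{8}$$

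Let $\xi$ be an independent exponential variable of mean one. For each fixed $l$,
$$\begin{aligned}\mathrm E[f_l(\boldsymbol X)]&\overset{\rm(a)}=e^{-\lambda y_l}\,\mathrm E\big[u_n(Z_n)\mathbf 1\{Z_n\le y_l+\sigma^{-1}\log\xi\}\big]\\&\overset{\rm(b)}\le(1+c/\sqrt n)\,\mathrm E\big[\xi^{\lambda/(\sigma\ln2)}\big]\overset{\rm(c)}\le1+c/\sqrt n.\end{aligned}$$
Step (a) uses $e^{-s}=\Pr\{\xi\ge s\}$. Step (b) uses (6). Step (c) is Jensen's inequality, since the exponent is at most one for large $n$.

We now have
$$\begin{aligned}d(\tau)\ge(\ln2)I(\boldsymbol X;L)&\overset{\rm(a)}\ge\mathrm E\ln f_L(\boldsymbol X)-c/\sqrt n\\&\overset{\rm(b)}\ge d(\tau)+\lambda\rho(\tau)-\lambda\mathrm E[y_L]-c/\sqrt n.\end{aligned}$$
Step (a) applies $(\ln2)D(P\|Q)\ge\mathrm E_P\ln f-\ln\mathrm E_Qf$ to each conditional law of $\boldsymbol X$ given $L$. Step (b) uses (7) and (8). Rearranging, we obtain
$$\overline L_n+H(L)+\tfrac12\log n\ge nH+\sigma g(\delta)-c.\tag{9}$$

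It remains to bound $H(L)$. We may assume $\overline L_n\le nH+\sigma g(\delta)$, since otherwise there is nothing to prove. By Lemma 1 and (1),
$$\mathrm E|L-nH|\le\overline L_n-nH+2\mathrm E|nH-\hat S|+2\mathrm E[\hat S-L]^+\le c\sqrt n.$$
A positive integer variable of mean $\mu$ has entropy at most $\log(e\mu)$ [6, Lemma 2]. Apply this to $|L-\lfloor nH\rfloor|+1$ and add one bit for the sign. We get $H(L)\le\frac12\log n+c$, and (9) gives the theorem. ∎

### D. Proof of Theorem 4

*Construction of the Length Channel:* Let $W$ attain $g_{\rm u}(\delta)$. The variable $Z+W$ has a bounded density and a finite mean, so $h(Z+W)$ is finite. Since $I(Z;Z+W)<\infty$, the variable $W$ has a density, $h(W)$ is finite, and
$$h(Z+W)-h(W)\le\delta.$$
Let $W_n$ be independent of $\boldsymbol X$, with the law of $W$ conditioned on $W\le n^{1/4}$. Then $\mathrm E[W_n]\le\mathrm E[W]$, and $h(W_n)\to h(W)$ by dominated convergence. Define
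$$\hat s=\sqrt{V(\hat P)}+n^{-1/4},\qquad Y=\hat S+\sqrt n\,\hat s\,W_n,$$
$$\tilde L=\min\big\{l_0,\ \lceil Y+b+1+|\mathcal X|\log(n+1)\rceil\big\}.$$
This channel does not depend on $(p_X,p_K)$. If $l<l_0$ and $w(l|P)>0$, then
$$|T_P|+2^b\le2^{nH(P)+b+1}\le2^l(n+1)^{-|\mathcal X|}.$$
Thus (4) holds. Since $\tilde L\le\hat S+o(n)$ uniformly, $\Pr\{\tilde L>nr\}$ is exponentially small for $H(X)<r<H(K)$. Hence Proposition 1 applies.

*Evaluation of the Length:* The function $V$ is continuous and bounded, so $\mathrm E[\hat s]\to\sqrt{V(X)}$. Together with $\mathrm E[\hat S]\le nH(X)$, this gives the length bound in a).

*Evaluation of the Leakage:* Put $s_n=\sqrt{V(X)}+n^{-1/4}$ and
$$Y_n=\frac{Y-nH(X)}{\sqrt n\,s_n}=\frac{\hat S-nH(X)}{\sqrt n\,s_n}+\frac{\hat s}{s_n}W_n.$$
Then
$$I(\boldsymbol X;\tilde L)\le I(\boldsymbol X;Y_n)=h(Y_n)-h(W_n)-\mathrm E\log(\hat s/s_n).\tag{10}$$

Suppose first that $V(X)>0$. The ratio $\hat s/s_n$ tends to one in probability and lies in $[n^{-1/4}/c,c]$. It is below $1/2$ only with exponentially small probability. Hence the last term of (10) tends to zero. By (1) and the central limit theorem, $Y_n\Rightarrow Z+W$, and $Y_n$ is uniformly integrable. By (2), the upper limit of (10) is at most $\delta$.

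Suppose next that $V(X)=0$. Then
$$V(\hat P)\le\sum_x\hat P(x)\log^2\frac{\hat P(x)}{p_X(x)}\le c\|\hat P-p_X\|_2^2.$$
So $\hat s/s_n\ge1$ tends to one in mean. By (1), the first term of $Y_n$ tends to zero in mean. Thus $Y_n\Rightarrow W$, with convergence of absolute means, and (10) tends to zero. This proves a).

For b), take the $W$ for $\delta=1$ and replace both $\hat s$ and $s_n$ by $n^{1/8}$. We still have $\tilde L\le\hat S+o(n)$ uniformly, and now $\mathrm E[\tilde L]\le nH(X)+O(n^{5/8})$. The first term of $Y_n$ tends to zero in mean for every source, so (10) tends to zero. ∎

### E. Proof of Theorem 5

*Reduction to a Random Source:* Almost every $p_X$ has full support and positive varentropy. Take rationals $\delta'>0$ and $\beta<g_{\rm u}(\delta')$, and a positive integer $m$. Let $\mathcal A$ be the set of full-support $p_X$ with $V(X)\ge1/m$ such that, for all $n\ge m$,
$$\Delta_n\le\delta',\qquad \overline L_n\le nH(X)+\beta\sqrt{nV(X)}.$$
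This is a Borel set, since $\Delta_n$ and $\overline L_n$ are continuous in $p_X$. By right-continuity of $g_{\rm u}$, these countably many sets cover all exceptions to the theorem, up to a null set. It suffices to show that each of them is null.

Suppose that $\mathcal A$ has positive measure. Draw $\Theta$ uniformly from $\mathcal A$, and let the source be i.i.d. with law $\Theta$. Define
$$Z_n=\frac{\hat S-nH(\Theta)}{\sqrt{nV(\Theta)}},\qquad D_n=\frac{L-\hat S}{\sqrt{nV(\Theta)}}.$$
By (1) and Lemma 1, we have $\mathrm E[D_n]\le\beta+o(1)$ and $\mathrm E[-D_n]^+\to0$. Along a subsequence, therefore, $D_n\Rightarrow W$ with $W\ge0$ and $\mathrm E[W]\le\beta$.

*Independence in the Limit:* Let $f$ be bounded and continuous, and let $\zeta_n$ be uniformly bounded functions of $(\boldsymbol X,\boldsymbol K)$. We claim that
$$\mathrm E\big[(f(Z_n)-\mathrm Ef(Z))\,\zeta_n\big]\to0.\tag{11}$$

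Write $\mathrm E_0$ for expectation when $\Theta$ is uniform on the whole simplex. The posterior of $\Theta$ is then Dirichlet with parameters $n\hat P(x)+1$. Almost surely, $\hat P$ converges to a full-support $P$ with $V(P)>0$.

Represent the Dirichlet law by normalized independent gamma variables. The central limit theorem shows that the posterior law of $\sqrt n(\Theta-\hat P)$ tends to $\mathcal N(0,\operatorname{diag}P-PP^{\mathsf T})$. The gradient of $H$ has quadratic form $V(P)$ under this covariance. The delta method therefore gives
$$\mathrm E_0[f(Z_n)|\boldsymbol X]\to\mathrm Ef(Z)\quad\text{almost surely}.$$

Since $\Theta$ is determined by the infinite source sequence, martingale convergence gives $\mathrm E_0[\mathbf 1_{\mathcal A}(\Theta)|\boldsymbol X]\to\mathbf 1_{\mathcal A}(\Theta)$ in mean. Up to a constant factor, the left side of (11) is
$$\mathrm E_0\big[\mathbf 1_{\mathcal A}(\Theta)(f(Z_n)-\mathrm Ef(Z))\zeta_n\big].$$
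Replacing the indicator by its conditional expectation costs $o(1)$. Conditioning on $(\boldsymbol X,\boldsymbol K)$ then proves (11).

Put $D_n'=(L-\hat S)/\sqrt{nV(\hat P)}$, with value zero if $V(\hat P)=0$. This is a function of $(\boldsymbol X,\boldsymbol K)$, and $D_n'-D_n\to0$ in probability. Apply (11) to bounded continuous functions of $D_n'$. Along the subsequence, we obtain $(Z_n,D_n)\Rightarrow(Z,W)$ with $Z$ and $W$ independent.

*Evaluation of the Leakage:* Let $\tilde Z_n$ be the Gaussian version of $Z_n$, formed conditionally on $\Theta$. It is independent of $\Theta$. Given $\Theta$, the distribution function of $Z_n$ converges uniformly to $G$, so $\tilde Z_n-Z_n\to0$ in probability. Along the subsequence,
$$\begin{aligned}I(Z;Z+W)&\overset{\rm(a)}\le\liminf_nI(\tilde Z_n;Z_n+D_n)\\&\overset{\rm(b)}\le\liminf_nI(\tilde Z_n;Z_n+D_n|\Theta)\\&\overset{\rm(c)}\le\liminf_nI(\boldsymbol X;C|\Theta)\le\delta'.\end{aligned}$$
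Step (a) is lower semicontinuity. Step (b) uses the independence of $\tilde Z_n$ and $\Theta$. Step (c) is data processing, since $Z_n+D_n$ is a function of $(L,\Theta)$.

Thus $g_{\rm u}(\delta')\le\mathrm E[W]\le\beta$, a contradiction. ∎

### F. Proof of Theorem 6

*Lower Bound:* The pair $(\boldsymbol K,C)$ determines $\boldsymbol X$, so the posterior probabilities satisfy $p(\boldsymbol X|C)\ge p(\boldsymbol K|C)$. Hence
$$\mathrm E\left[\frac{2^{-\min\{S,S_K\}}}{p(\boldsymbol X|C)}\right]\le\mathrm E\left[\frac{p_X^n(\boldsymbol X)}{p(\boldsymbol X|C)}\right]+\mathrm E\left[\frac{p_K^n(\boldsymbol K)}{p(\boldsymbol K|C)}\right]\le2.$$
Jensen's inequality gives $H(\boldsymbol X|C)\le\mathrm E\min\{S,S_K\}+1$. Equivalently,
$$\Delta_n\ge\mathrm E[S-S_K]^+-1.$$

*Upper Bound:* Send $\hat P$ in the clear, using a fixed-length header. Follow it by the $M$-bit index of $\boldsymbol X$ in $T_{\hat P}$, added modulo 2 to the key stream, where $M=\lceil\log|T_{\hat P}|\rceil\le S+1$.

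Given $(\hat P,N)$, the first $\min\{M,N\}$ encrypted bits are independent of $\boldsymbol X$. Since $N$ is independent of $\boldsymbol X$, (3) gives
$$\Delta_n\le I(\boldsymbol X;C|N)\le|\mathcal X|\log(n+1)+\mathrm E[M-N]^+\le\mathrm E[S-S_K]^++O(\log n).$$

*Evaluation of the Bounds:* The difference $S-S_K$ is a sum of i.i.d. bounded variables of mean zero and variance $v=V(X)+V(K)$. If $v>0$, integrating Lemma 3 c) gives
$$\mathrm E[S-S_K]^+=\sqrt{nv/(2\pi)}+O(1).$$
This is also true when $v=0$, and the first assertion follows. For $v>0$ the leakage diverges, so $R_{\rm v,inf}=+\infty$.

If $v=0$, both distributions are uniform on supports of a common size $j$. Identify these supports with $\mathbb Z_j$, add key and plaintext componentwise, and write the sum with $\lceil n\log j\rceil+1$ bits. Give plaintexts of probability zero distinct longer strings, and treat keys of probability zero as a fixed key of positive probability. This cipher has zero leakage and rate $H(X)$. By Lemma 1 and (1), no smaller rate is possible. ∎

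## V. Conclusions

For fixed leakage, $H(X)<H(K)$ and $V(X)>0$, we determined the optimal average ciphertext length up to a constant. Its second-order term is governed by the best way of rounding a Gaussian variable upward. For almost every source, a universal cipher is limited in effect to adding independent nonnegative noise, which is strictly more costly. We also completed the first-order coding theorem at $H(X)=H(K)$.

The constant term in Theorem 3, a closed form for $g_{\rm u}$, and leakage bounds that vary with $n$ remain to be determined.

## Appendix

### A. Proof of Proposition 1

We first record a coupling bound. If $\Pr\{Y\ne Y'\}=\varepsilon$, then revealing the indicator of this event gives
$$I(\boldsymbol X;Y)\le I(\boldsymbol X;Y')+h_2(\varepsilon)+\varepsilon n\log|\mathcal X|.\tag{12}$$

*Construction of the Cipher:* For each type $P$, choose $f_P:\mathbb Z_{2^b}\to\{1,\dots,l_0\}$ that takes each value $l<l_0$ exactly $\lfloor2^bw(l|P)\rfloor$ times. Number the elements of $T_P$ consecutively by $i(\boldsymbol x)$.

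For a shift $j\in\mathbb Z_{2^b}$, assign to $\boldsymbol x\in T_P$ the length $f_P(i(\boldsymbol x)+j\bmod2^b)$. The number of plaintexts assigned a length $l<l_0$ is at most
$$\sum_P\lceil|T_P|2^{-b}\rceil\,2^bw(l|P)\le2^l,$$
by (4). Length $l_0$ has room for all plaintexts. Thus there is an injection $e_j$ of $\mathcal X^n$ into binary strings with the assigned lengths.

The encoder reads $j$ from the first $b$ bits of the key stream. It then adds the next $|e_j(\boldsymbol x)|$ bits to $e_j(\boldsymbol x)$ modulo 2. This map is injective for every key, so it can be decrypted without error.

*Evaluation of the Cipher:* For the analysis, replace the trailing zeros of the key stream by independent fair bits. The whole stream then consists of fair bits independent of $\boldsymbol X$. Let $C'$ and $L'$ be the resulting ciphertext and length. Given $(\boldsymbol X,L')$, the string $C'$ is uniform on $\{0,1\}^{L'}$. Hence $I(\boldsymbol X;C')=I(\boldsymbol X;L')$.

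Given $\boldsymbol X$, the laws of $L'$ and $\tilde L$ differ in total variation by at most $l_02^{-b}=O(n^{-3})$. Also, by (3) and the hypothesis,
$$\Pr\{C\ne C'\}\le\Pr\{N<b+nr\}+\Pr\{L'>nr\}=O(n^{-3}).$$
Two applications of (12) give the leakage bound. The length bound follows because all lengths are at most $l_0$. ∎

### B. Proof of Lemma 4

Put $\omega(z)=1+([z-\tau]^+)^3$. For a constant $A$ chosen below, define
$$u_n(z)=\begin{cases}u(z)\big(1-A\omega(z)/\sqrt n\big),&z\le\log n,\\1,&z>\log n.\end{cases}$$
For large $n$, we have $A\omega/\sqrt n\le1/2$ and $A\omega'/\sqrt n\le1$ on $z\le\log n$. Let $M(y)$ denote the left side of (6).

For $y\le\tau$, Lemma 2 a) and Lemma 3 c) give
$$M(y)\le u(\tau)G_n(y)\le e^{\lambda y}+ce^{-y^2/c}/\sqrt n\le(1+c/\sqrt n)e^{\lambda y}.$$

For $\tau\le y\le\log n$, integration by parts gives
$$M(y)=e^{\lambda y}-\frac A{\sqrt n}\int_{-\infty}^yu\omega\varphi+u_n(y)\epsilon_n(y)-\int_\tau^yu_n'\epsilon_n.\tag{13}$$
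Since $\omega$ is nondecreasing and $\omega(y-1)\ge\omega(y)/9$,
$$\int_{-\infty}^yu\omega\varphi\ge\omega(y-1)[\Gamma(y)-\Gamma(y-1)]\ge\tfrac19(1-e^{-\lambda})\,\omega(y)e^{\lambda y}.$$
On $(\tau,\log n)$ we have $|u_n'(z)|\le(\lambda+z+1)u(z)$. On the closure of this interval, Lemma 3 a) gives $u(z)|\epsilon_n(z)|\le c(1+z^2)e^{\lambda z}/\sqrt n$. Hence the last two terms of (13) total at most $c\,\omega(y)e^{\lambda y}/\sqrt n$, with $c$ independent of $A$. For a sufficiently large $A$ we obtain $M(y)\le e^{\lambda y}$.

For $y>\log n$, we have $M(y)\le e^{\lambda\log n}+\Pr\{Z_n>\log n\}$. Lemma 3 b) completes the proof of (6).

To prove (7), use $\ln(1-s)\ge-2s$ on $[0,1/2]$ to get
$$\mathrm E\ln u_n(Z_n)\ge\mathrm E\ln u(Z_n)-\frac{2A}{\sqrt n}\mathrm E\,\omega(Z_n)-\mathrm E\big[|\ln u(Z_n)|\mathbf 1\{Z_n>\log n\}\big].$$
The function $\ln u$ grows quadratically, so the last two terms are $O(n^{-1/2})$ by Lemma 3 b). By Lemma 3 c),
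$$|\mathrm E\ln u(Z_n)-\mathrm E\ln u(Z)|\le\int_\tau^\infty(\lambda+z)|\epsilon_n(z)|\,dz\le c/\sqrt n.$$
Now (7) follows from Lemma 2 b). ∎

### C. Proofs of Properties 1 and 2

*Proof of Property 1:* Differentiation gives
$$d'(\tau)=-(\lambda+\tau)\bar G(\tau)<0,\qquad \rho'(\tau)=-d'(\tau)/\lambda>0.$$
Also $d(\tau)=-\ln G(\tau)-\frac12\mathrm E([Z-\tau]^+)^2$. For $\tau<0$, the bound $G(\tau)\le\varphi(\tau)/|\tau|$ gives $d(\tau)\ge\ln|\tau|$. As $\tau\to\infty$, we have $d(\tau)\sim\bar G(\tau)$ and $\rho(\tau)=\tau+o(1)$. These facts give all assertions except the variational formula.

For any $Y\ge Z$ of finite mean, compare the conditional law of $Z$ given $Y=y$ with the density $u(z)\varphi(z)\mathbf 1\{z\le y\}/\Gamma(y)$. Nonnegativity of divergence and Lemma 2 give
$$(\ln2)I(Z;Y)\ge\mathrm E\ln u(Z)-\mathrm E\ln\Gamma(Y)\ge d(\tau)+\lambda(\rho(\tau)-\mathrm E[Y]).\tag{14}$$
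Thus $I(Z;Y)\le\delta$ implies $\mathrm E[Y]\ge g(\delta)$. The pair in Lemma 2 c) attains equality. ∎

*Proof of Property 2 b):* Let $J$ denote Fisher information for a location parameter, defined with natural logarithms. It is lower semicontinuous under convergence in law, and it is finite only for absolutely continuous densities [20, Ch. 4].

Let $Y\ge0$ have finite mean, finite Fisher information, and density $\psi^2$. Then $\psi(0)=0$ and $J(Y)=4\int\psi'^2$. The operator $-d^2/dy^2+y$ on $(0,\infty)$, with zero boundary value, has least eigenvalue $a$ and eigenfunction $\mathrm{Ai}(y-a)$. Applying this to $sY$ gives $J(Y)/(4s^2)+s\mathrm E[Y]\ge a$ for all $s>0$. Minimizing over $s$ yields
$$J(Y)(\mathrm E[Y])^2\ge\alpha_2^2.\tag{15}$$
Equality holds for the density proportional to $\mathrm{Ai}^2(y-a)$ on $y\ge0$, and for its rescalings.

Choose such a rescaling $W$ with $J(W)=4^\delta-1$. De Bruijn's identity and Stam's inequality $1/J(W+\sqrt tZ)\ge1/J(W)+t$ [19] give
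$$(\ln2)I(Z;Z+W)=\tfrac12\int_0^1J(W+\sqrt tZ)\,dt\le\tfrac12\ln(1+J(W))=\delta\ln2.$$
This proves the upper bound.

For any feasible $W$ of finite mean, the entropy power inequality and $h(W)\le\log(e\mathrm E[W])$ give
$$4^\delta\ge1+2\pi e\,4^{-h(W)}\ge1+\alpha_1^2/(\mathrm E[W])^2.$$
This proves the lower bound.

Now let $\delta\to0$, and write $m=g_{\rm u}(\delta)$, which tends to infinity. Choose a feasible $W$ with $\mathrm E[W]\le m+1$. Conditioning on an event $\{W\le t\}$ of probability $1-\varepsilon$ does not increase the mean, and leaves mutual information at most $(\delta+h_2(\varepsilon))/(1-\varepsilon)$. We may therefore take $W$ bounded, with $I(Z;Z+W)\le\delta(1+o(1))$.

Since $J(W+\sqrt tZ)$ is nonincreasing in $t$, de Bruijn's identity gives
$$J\big((Z+W)/m\big)\le2m^2\delta(\ln2)(1+o(1)).$$
The variables $(Z+W)/m$ are tight, and every limit in law is nonnegative with mean at most one. Lower semicontinuity and (15) yield $\liminf2m^2\delta\ln2\ge\alpha_2^2$. Since $4^\delta-1\sim2\delta\ln2$, the stated limit follows.

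*Proof of Property 2 a):* Take $\delta_j\ge\delta$ with $\delta_j\to\delta$. Choose $W_j$ feasible for $\delta_j$, with $\mathrm E[W_j]\le g_{\rm u}(\delta_j)+1/j$. By b), these variables are tight. By lower semicontinuity and Fatou's lemma, a subsequence has a limit $W$ that is feasible for $\delta$ and satisfies
$$\mathrm E[W]\le\liminf_jg_{\rm u}(\delta_j)\le g_{\rm u}(\delta).$$
This proves both attainment and right-continuity.

Finally, let $W$ be optimal and let $d(\tau)=\delta\ln2$. Independence gives $\Pr\{Z+W<\tau\}>0$. By Lemma 2 a), the second inequality of (14) is then strict for $Y=Z+W$. Hence $g_{\rm u}(\delta)=\mathrm E[W]>g(\delta)$. ∎
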